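\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\pr}{\mathsf P}
\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\D}{\mathsf D}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\re}{Re}
\newcommand{\convdistr}{\stackrel{\rm d}{\rightarrow}}
\newcommand{\I}{\mathrm I}
\newcommand{\im}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathit{const}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Optimality of the total least squares residual test\\ in a multivariate errors-in-variables model $AX=B$}
\author{Claude}
\date{Autonomous unpublished manuscript}
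\maketitle

\begin{abstract}
Kukush and Tsaregorodtsev check the fit of the model $AX\approx B$ by the mean of the total least squares residuals, under moment assumptions on the errors. We ask whether any test can do better under such assumptions. Let the true errors be normal. If the observations can be reproduced by a normal latent variable and absolutely continuous errors, then the mean residual attains the local power envelope against every nonlinear perturbation. Quadratically weighted residuals must be added when the third error moments are known to vanish. For a bounded absolutely continuous design with zero skewness, this optimality holds if and only if the signal-to-noise ratio is at most one. For a scalar response, a centered normal design, and a strong signal, a polynomial perturbation of degree $k$ missed by the residuals has detection boundary $(\log m)^{-(k-1)/2}$, where $m$ is the sample size.
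\end{abstract}

\section{Introduction}\label{s:1}

This paper concerns a linear relation $AX\approx B$ between two data matrices with $m$ rows, both contaminated by additive errors. For uncorrelated errors with a common variance, $X$ is estimated by total least squares (TLS) \cite{huva}. Kukush and Tsaregorodtsev \cite{kt} proposed to check the relation by the mean of the TLS residuals. Their test requires vanishing third moments, but the error law is unknown, and the errors in $A$ and $B$ may be dependent.

If the regression function is perturbed by $g/\sqrt m$, the limiting power of this test depends on $g$ through a single vector $C_T$. Thus the test misses a whole subspace of perturbations of finite codimension. The last section of \cite{kt} plans a more powerful test with exponential weights, at the cost of assuming independent errors. We ask whether some such cost is unavoidable: \emph{can any test be more powerful under moment assumptions alone?}

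Earlier work might suggest that it can. Hall and Ma \cite{hallma} pointed out a similar blindness of the chi-squared test of \cite{chku} and built a test that detects a large class of alternatives at the rate $m^{-1/2}$. Further tests are given in \cite{kupa,ot,sy}. However, \cite{kupa} assumes independent errors, and \cite{hallma,ot,sy} need a known law of the regressor error or additional data on it. Without side information, nonlinear regression functions are identified in \cite{sh,gll}, again under independence. Bickel and Ritov \cite{br} study efficient estimation of the slope. We know of no upper bound on the power of goodness-of-fit tests when the errors are merely uncorrelated.

We obtain such bounds and determine when they hold. Suppose that the true errors are normal, although the statistician does not know this.
\begin{itemize}
\item If the data could have come from a normal latent variable and absolutely continuous errors, we find the exact power envelope for every $g$ (Theorem~\ref{th:env}). Under second-moment assumptions it is attained by the mean residual. Vanishing third moments add only quadratically weighted residuals.
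\item If a normal latent variable is impossible, then, for sub-Gaussian absolutely continuous designs, a generic perturbation missed by these statistics is detectable at the rate $m^{-1/2}$ (Theorem~\ref{th:conv}). For bounded designs the two regimes meet at signal-to-noise ratio one (Corollary~\ref{c:thr}).
\item For a scalar response, the missed alternatives can be far larger than $m^{-1/2}$. Below the threshold they can be exactly equivalent to a linear model (Theorem~\ref{th:fix}). For a normal design with a strong signal, polynomials of degree $k$ become detectable at size $(\log m)^{-(k-1)/2}$ and not earlier (Theorem~\ref{th:log}).
\end{itemize}

Several ideas are borrowed. Moving a normal component between the latent variable and the errors is the device of Reiers\o l \cite{rei} and Ben-Moshe \cite{bm} for studying identifiability of the slope. The general link between tangent spaces and the local power of specification tests is developed by Chen and Santos \cite{cs}. In our problem the relevant tangent space comes from a representation of the data that may differ from the true one. We also use Sapogov's truncation method from the stability theory of Cram\'er's theorem (see \cite{lo}) and the saddlepoint method (see \cite{dan}).

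Section~\ref{s:2} introduces the model and the residual statistics. The power envelope is found in Section~\ref{s:3}, larger alternatives are treated in Section~\ref{s:4}, and Section~\ref{s:5} concludes. The proofs are collected in the Appendix.

Vectors are columns, $\top$ is transposition without conjugation, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\M$, $\D$, and $\cov$ for expectation, variance, and covariance matrix. A bar denotes the average over $i=1,\dots,m$. Symmetric matrices are compared in the positive semidefinite order. The Laplace transform of a finite measure $P$ is $L_P(z)=\int e^{z^\top x}P(dx)$, with complex $z$. The level $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $\gamma_\alpha=\Phi^{-1}(1-\alpha)$. As in \cite{kt}, $\chi^2_d(\tau)$ is the law of $\|N(\theta,\I_d)\|^2$ with $\|\theta\|=\tau$, and $\chi^2_{d\alpha}$ is the upper $\alpha$-quantile of $\chi^2_d$.

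\section{Observation model and residual statistics}\label{s:2}

\subsection{The null hypothesis and valid tests}

Let $c_i=[a_i^\top\ b_i^\top]^\top\in\R^{n+d}$ be the transposed rows of $[A\ B]$. The null hypothesis states that, for some $X\in\R^{n\times d}$,
\begin{equation}\label{model}
c_i=J_Xa_i^0+\tilde c_i,\quad i=1,\dots,m,\qquad
J_X:=\begin{bmatrix}\I_n\\ X^\top\end{bmatrix},\quad
\tilde c_i=\begin{bmatrix}\tilde a_i\\ \tilde b_i\end{bmatrix}.
\end{equation}
We fix $q\in\{2,3\}$ and assume throughout:
\begin{enumerate}
\item[(i)] The errors $\tilde c_i$ are i.i.d.\ with a law $\nu$ whose moments up to order $q$ equal those of $N(0,\sigma^2\I_{n+d})$ for some $\sigma>0$.
\item[(ii)] The vectors $a_i^0$ are independent of each other and of the errors. The average $\mu$ of their laws has mean $\mu_a$ and nonsingular covariance matrix $S_a$.
\item[(iii)] The laws $\mu$ and $\nu$ have finite eighth moments.
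\end{enumerate}
The case $q=3$ is the error model of \cite{kt}, and $q=2$ omits the third-moment assumption. Condition (ii) covers both nonrandom and i.i.d.\ designs. Put $V_A=S_a+\mu_a\mu_a^\top$.

A triple $(X,\mu,\nu)$ satisfying (i)--(iii) is called \emph{admissible}. It \emph{represents} the law of $J_Xa^0+\tilde c$, where $a^0\sim\mu$ and $\tilde c\sim\nu$ are independent. Such a law is called a \emph{null law}. It is the average of the laws of the $c_i$. A null law may have many representations, but its first two moments determine $X$, $\mu_a$, $S_a$, and $\sigma$.

\begin{defin}\label{d:valid}
A \emph{null sequence} is a sequence of models \eqref{model}, one for each $m$, whose triples $(X_m,\mu_m,\nu_m)$ are admissible, have bounded eighth moments, and converge to an admissible triple (the laws converge weakly). A test is \emph{valid} if the upper limit of its rejection probability is at most $\alpha$ along every null sequence.
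\end{defin}

\begin{rem}
Allowing only nonrandom designs gives the same valid tests. Indeed, suppose the rejection probability exceeds $\alpha+2\eta$ infinitely often. For these $m$, the designs with conditional rejection probability above $\alpha+\eta$ have probability at least $\eta$. Among them we can select designs whose empirical laws converge to the limit of $\mu_m$ and have bounded eighth moments. Note also that weakening (iii) can only shrink the class of valid tests, so our upper bounds on power survive.
\end{rem}

\subsection{TLS residuals}

For a given $X$, we use the linear coordinates
\[
u=(\I_n+XX^\top)^{-1}(a+Xb),\qquad r=b-X^\top a.
\]
Here $J_Xu$ is the orthogonal projection of $c$ onto the range of $J_X$. In model \eqref{model} we have $u=a^0+e$, where $e$ and $r$ are uncorrelated linear functions of $\tilde c$ with
\[
\Omega:=\cov(e)=\sigma^2(\I_n+XX^\top)^{-1},\qquad
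\Lambda:=\cov(r)=\sigma^2(\I_d+X^\top X).
\]
The inequality $S_a\le\Omega$ is equivalent to $J_XS_aJ_X^\top\le\sigma^2\I_{n+d}$. It says that the signal-to-noise ratio is at most one in every direction.

The \emph{TLS slope} of a law $P$ is the matrix $X$ for which the range of $J_X$ is spanned by the $n$ leading eigenvectors of $\int cc^\top dP$. It satisfies $\int ur^\top dP=0$. For a null law, $\int cc^\top dP=J_XV_AJ_X^\top+\sigma^2\I_{n+d}$. So the TLS slope equals $X$ there and is a smooth function of the second moments nearby. The TLS estimator $\hat X$ is the TLS slope of the empirical law \cite{huva}.

Let $\hat u_i,\hat r_i$ be computed with $\hat X$. For a polynomial $f:\R^n\to\R^d$ of degree at most $q-1$, put
\[
T_m(f)=\overline{f(\hat u)^\top\hat r},\qquad
f^\circ(u)=f(u)-\bigl(\M f(u)a^{0\top}\bigr)V_A^{-1}u .
\]
The test of \cite{kt} uses the mean residual $T_m^0=\overline{\hat r}$ and rejects when
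\[
T_m^2:=m\bigl\|\hat\Sigma_T^{-1/2}T_m^0\bigr\|^2>\chi^2_{d\alpha},
\]
where $\hat\Sigma_T$ estimates $\Sigma_T=\M(1-\mu_a^\top V_A^{-1}u)^2rr^\top$. We take
\[
\hat\Sigma_T=\overline{(1-\bar a^\top\hat V_A^{-1}\hat u)^2\hat r\hat r^\top},\qquad
\hat V_A=\overline{aa^\top}-\hat\sigma^2\I_n,
\]
where $\hat\sigma^2$ is the mean of the $d$ smallest eigenvalues of $\overline{cc^\top}$. When the third error moments vanish, $\hat\Sigma_T$ has the same limit as the estimator in \cite{kt}, and the two statistics are asymptotically equivalent.

\subsection{Alternatives}

Fix an admissible triple $(X^0,\mu,\nu)$, called the true one, and write $J=J_{X^0}$. From now on $u,r,\Omega,\Lambda$ and expectations refer to this triple, unless stated otherwise. We always suppose that $\nu$ has a positive $C^1$ density $\varphi$ with
\begin{equation}\label{reg}
\int(1+\|x\|^2)\,\|\nabla\varphi(x)\|^2\varphi(x)^{-1}dx<\infty .
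\end{equation}
For $g:\R^n\to\R^d$ in $L^2(\mu)$, let $P_\eps$ be the law of $c$ when
\[
a=a^0+\tilde a,\qquad b=X^{0\top}a^0+\eps g(a^0)+\tilde b .
\]
The local alternative $\mathbf H_{1,m}$ says that the $c_i$ are i.i.d.\ with law $P_{1/\sqrt m}$. This is the alternative of \cite{kt} with the design drawn from $\mu$. Drawing the design prevents a test from using the unobserved $a_i^0$ as side information.

The next lemma is a routine variant of the limit theorems in \cite{kt}.

\begin{lemma}\label{l:res}
\begin{enumerate}
\item[\rm(a)] Along a null sequence, $\sqrt m\,T_m(f)\convdistr N(0,s_f^2)$, where $s_f^2=\M(f^\circ(u)^\top r)^2$ is computed for the limit triple and has a consistent estimator $\hat s_f^2$. Moreover, $T_m^2\convdistr\chi_d^2$.
\item[\rm(b)] Under $\mathbf H_{1,m}$, we have $\sqrt m\,T_m(f)\convdistr N(\M f^\circ(u)^\top g(a^0),s_f^2)$ and $T_m^2\convdistr\chi^2_d(\tau)$, where
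\[
\tau=\|\Sigma_T^{-1/2}C_T\|,\qquad C_T=\M g(a^0)-\bigl(\M g(a^0)a^{0\top}\bigr)V_A^{-1}\mu_a .
\]
\end{enumerate}
\end{lemma}

\section{Power envelope}\label{s:3}

\subsection{Optimality of the residual statistics}

\begin{defin}
The \emph{power envelope} $\pi_q(g)$ is the supremum, over all valid tests, of the upper limit of the power under $\mathbf H_{1,m}$.
\end{defin}

Let $\mathcal F_q$ be the space of polynomials $f:\R^n\to\R^d$ of degree at most $q-1$ with $\M f(u)a^{0\top}=0$. Put
\begin{equation}\label{tau}
\tau_q(g)=\max\bigl\{\M f(u)^\top g(a^0):\ f\in\mathcal F_q,\ \M(f(u)^\top r)^2=1\bigr\}.
\end{equation}
The space $\mathcal F_2$ consists of the functions $(1-\mu_a^\top V_A^{-1}u)\theta$, $\theta\in\R^d$, and for them $T_m(f)=\theta^\top T_m^0$. Hence
\[
\tau_2(g)=\|\Sigma_T^{-1/2}C_T\|
\]
is the noncentrality parameter $\tau$ of \cite{kt}.

We need two conditions on the true triple. They do not restrict the null hypothesis.
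\begin{enumerate}
\item[(iv)] $\nu=N(0,\sigma^2\I_{n+d})$.
\item[(v)] There is a probability law $\rho$ such that $\mu*N(0,\Omega)=N(\mu_a,S_a)*\rho$. If $q=3$, the third central moments of $\mu$ vanish as well.
\end{enumerate}
The convolution identity holds, with an absolutely continuous $\rho$, for every normal $\mu$. The same is true whenever $a^0$ is the sum of a possibly degenerate normal vector and an independent centered vector with law $\mu_1$ and covariance matrix $S_1<\Omega$. In that case $\rho=\mu_1*N(0,\Omega-S_1)$.

\begin{lemma}\label{l:rep}
Under {\rm(iv)}, condition {\rm(v)} holds if and only if $P_0$ is represented by an admissible triple with a normal latent law. If $\rho$ is absolutely continuous, the error law of this triple can be taken absolutely continuous.
\end{lemma}

\begin{thm}\label{th:env}
Assume {\rm(iv)} and {\rm(v)} with an absolutely continuous $\rho$. Then
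\begin{equation}\label{env}
\pi_q(g)=\Phi\bigl(\tau_q(g)-\gamma_\alpha\bigr)\quad\text{for all }g\in L^2(\mu).
\end{equation}
The envelope is attained by a one-sided test based on $T_m(f)$, where $f$ is a maximizer in \eqref{tau}.
\end{thm}

For a scalar response and a normal design, the errors need not be normal.

\begin{thm}\label{th:env2}
Let $q=2$ and $d=1$, and let $\mu$ be normal. Then the conclusions of Theorem~{\rm\ref{th:env}} hold for every true error law satisfying \eqref{reg}.
\end{thm}

\begin{cor}\label{c:opt}
Assume the conditions of Theorem~{\rm\ref{th:env}} or Theorem~{\rm\ref{th:env2}}.
\begin{enumerate}
\item[\rm(a)] If $\tau_q(g)=0$, no valid test has limiting power above $\alpha$.
\item[\rm(b)] Suppose that, for every $t>0$, a valid test has limiting power $\pr\{\chi_l^2(t\tau')>\chi^2_{l\alpha}\}$ against the perturbation $tg$. Then $\tau'\le\tau_q(g)$.
\item[\rm(c)] If $q=2$ and $d=1$, the test that rejects when $\sqrt m\,\hat\Sigma_T^{-1/2}T_m^0>\gamma_\alpha$ is asymptotically most powerful among valid tests, simultaneously for all $g$ with $C_T\ge0$.
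\end{enumerate}
\end{cor}

Thus, for $q=2$, no choice of weights, exponential or otherwise, gives a valid chi-squared test with a larger noncentrality parameter than that of \cite{kt}, even for one $g$.

\begin{rem}
Let $q=3$ and assume (iv) and (v). Let $h(u)$ be the vector of distinct entries of $(u-\mu_a)(u-\mu_a)^\top-S_a-\Omega$. It is centered and uncorrelated with $u$ and $a^0$. So $\mathcal F_3$ is the orthogonal sum of $\mathcal F_2$ and the linear images of $h$, and
\[
\tau_3^2(g)=\tau_2^2(g)+\bigl\|\Lambda^{-1/2}\bigl(\M g(a^0)h(u)^\top\bigr)\cov(h(u))^{-1/2}\bigr\|^2 .
\]
The last term is the whole possible gain over \cite{kt} under the error model of that paper. It vanishes exactly when $g(a^0)$ is uncorrelated with $(a^0-\mu_a)(a^0-\mu_a)^\top$.
\end{rem}

\subsection{The converse and the threshold}

To show that (v) is necessary, we assume:
\begin{enumerate}
\item[(vi)] The law $\mu$ is absolutely continuous, and $\M\exp(\eta\|a^0\|^2)<\infty$ for some $\eta>0$.
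\end{enumerate}
Let $\mathcal G$ be the space, with the supremum norm, of bounded measurable $g$ whose components are orthogonal in $L^2(\mu)$ to all polynomials of degree at most $q-1$. Then $\tau_q=0$ on $\mathcal G$. Put $L_g(w)=\M g(a^0)e^{w^\top a^0}$.

\begin{thm}\label{th:conv}
Assume {\rm(iv)} and {\rm(vi)}, and let {\rm(v)} fail. Then there is a finite set $W\subset\C^n$ of zeros of $L_\mu$ with the following property. If $g\in\mathcal G$ and $L_g(w)\ne0$ for all $w\in W$, then
\[
\pi_q(tg)\to1\quad\text{as }t\to\infty .
\]
Such functions $g$ form an open dense subset of $\mathcal G$. In particular, \eqref{env} fails.
\end{thm}

\begin{cor}\label{c:thr}
Assume {\rm(iv)}, and let $\mu$ be absolutely continuous with bounded support. For $q=2$, relation \eqref{env} holds if and only if
\[
S_a\le\sigma^2\bigl(\I_n+X^0X^{0\top}\bigr)^{-1}.
\]
For $q=3$, it holds if and only if this inequality is true and the third central moments of $\mu$ vanish.
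\end{cor}

\begin{rem}
The exceptional functions in Theorem~\ref{th:conv} can occur at any noise level. Take $q=2$, $n=d=1$, $X^0=0$, $a^0$ uniform on $[0,1]$, and $g(x)=\cos2\pi jx$, where the integer $j\ge1$ satisfies $v:=(12j^2)^{-1}<\sigma^2$. Let $U$ be $a^0$ modulo $1/j$. It is independent of $a^0-U$ and uncorrelated with $g(a^0)=g(U)$. For $\eps^2<2v$, split off from $\tilde a$ an independent normal summand of variance $v-\eps^2/2$. Move this summand into the latent variable, and move $U-\M U$ and $\eps g(U)$ into the errors. This shows that $P_\eps$ is a null law.
\end{rem}

\section{Alternatives missed by the residuals}\label{s:4}

We now ask how large a missed perturbation can be before some valid test notices it. The following condition is used:
\begin{enumerate}
\item[(vii)] $d=1$ and $g\in L^8(\mu)$. If $q=3$, then $\mu$ is symmetric about the origin and $g$ is odd.
\end{enumerate}

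\begin{thm}\label{th:fix}
Assume {\rm(iv)} and {\rm(vii)}, and let $S_a<\Omega$. For every sufficiently small fixed $\eps$, either the test based on $T_m^2$ is consistent against $P_\eps$, or $P_\eps$ is itself a null law. The second case occurs, in particular, if $\mu_a=0$ and $\M g(a^0)=0$.
\end{thm}

For a stronger signal we find the detection boundary in the following setting.
\begin{enumerate}
\item[(viii)] $\mu=N(0,S_a)$, and $g$ is a polynomial of degree $k\ge2$ with $\M g(a^0)=0$.
\item[(ix)] Let $g_k$ be the homogeneous part of $g$ of degree $k$. For some $x_0\in\R^n$, the vector $v=\nabla g_k(x_0)$ satisfies $v^\top S_av>\sigma^2(1+\|X^0+v\|^2)$.
\end{enumerate}

\begin{thm}\label{th:log}
Assume {\rm(iv)}, {\rm(vii)}, and {\rm(viii)}. There are constants $\kappa_1,\kappa_2>0$ such that the following holds for $m$ i.i.d.\ observations from $P_{\eps_m}$, where $0<\eps_m\to0$.
\begin{enumerate}
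\item[\rm(a)] If $\eps_m\le\kappa_1(\log m)^{-(k-1)/2}$, then the upper limit of the power of every valid test is at most $\alpha$.
\item[\rm(b)] If {\rm(ix)} holds and $\eps_m\ge\kappa_2(\log m)^{-(k-1)/2}$, then some valid test has power tending to one.
\end{enumerate}
\end{thm}

\begin{rem}\label{r:ix}
If $S_a>\sigma^2\I_n$, then (ix) holds for every $g$, as one sees by rescaling $x_0$. Suppose only that $S_a>\Omega$, and take a nonzero value $v$ of $\nabla g_k$. The polynomial $s\mapsto s^2v^\top S_av-\sigma^2(1+\|X^0+sv\|^2)$ has discriminant
\[
4\sigma^2(1+\|X^0\|^2)\,v^\top(S_a-\Omega)v>0,
\]
so it is positive at some real $s\neq0$. By homogeneity, (ix) then holds for every $g$ of even degree, and for at least one of $g$ and $-g$ if the degree is odd. Thus the threshold $\Omega$ in Theorem~\ref{th:fix} is sharp.
\end{rem}

For example, let $n=d=1$, $q=3$, and $S_a>\sigma^2$, with a centered normal design and normal errors. A cubic term in the regression can be detected when its coefficient reaches the order $1/\log m$, and not before.

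\section{Conclusion}\label{s:5}

When the latent variable could be normal, the blindness of the mean TLS residual is forced by the model. With second-moment assumptions no valid test has greater one-sided local power, and with third-moment assumptions the only gain comes from quadratic weights. Additional assumptions, such as the independence proposed in \cite{kt}, are then necessary for further power. When the latent variable cannot be normal, the complex zeros of its Laplace transform carry additional information. The tests constructed for Theorems~\ref{th:conv} and \ref{th:log}(b) are tailored to the alternative and serve only to establish what is attainable.

We have not determined the exact envelope when (v) fails, or whether \eqref{env} holds when $\rho$ exists but is not absolutely continuous. The detection boundary in the cases where neither $S_a<\Omega$ nor (ix) holds is also left open.

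\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

A family of laws $P_t$ with densities $p_t$ has \emph{score} $\ell$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to\ell\sqrt{p_0}/2$ in $L^2$ as $t\to0$. Part (a) of the next lemma is from \cite{ly}. Part (b) follows from local asymptotic normality \cite[Lemma 25.14]{vdv}, Le Cam's third lemma, and the Neyman--Pearson lemma.

\begin{lemma}\label{l:lan}
\begin{enumerate}
\item[\rm(a)] If the laws of a random element have score $\ell$, then the laws of a fixed measurable function $c$ of this element have score $\M[\ell\mid c]$.
\item[\rm(b)] Let $P_t$ and $P'_t$ have scores $\ell$ and $\ell'$, with $P_0=P_0'$. Suppose that the rejection probability of a test has upper limit at most $\alpha$ for $m$ i.i.d.\ observations from $P'_{1/\sqrt m}$. Then its upper limit under $P_{1/\sqrt m}$ is at most $\Phi(\|\ell-\ell'\|_{L^2(P_0)}-\gamma_\alpha)$.
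\end{enumerate}
\end{lemma}

The Borel--Carath\'eodory inequality on complex lines and Cauchy's estimates give the following fact. If $H$ is holomorphic in the ball $\|z\|<R$ of $\C^p$, $H(0)=0$, and $\re H\le K$, then
\begin{equation}\label{BC}
\|\nabla^3H(z)\|\le\const\cdot KR^{-3}\quad\text{for }\|z\|\le R/2,
\end{equation}
where the constant depends only on $p$.

\begin{lemma}\label{l:saddle}
For each $p$ there are $\delta_0\in(0,1/4)$ and $R_*$ with the following property. Let $R\ge R_*$, and let $\phi$ be holomorphic near the ball $\|x\|\le R$ of $\C^p$. Suppose that $\|\nabla\phi(0)\|\le\delta_0R$ and that $\|\nabla^2\phi+\I_p\|\le\delta_0$ on the ball. Then $\phi$ has a unique critical point $x_*$ in the ball, and
\[
\int_{x\in\R^p,\ \|x\|\le R}e^{\phi(x)}dx=(2\pi)^{p/2}e^{\phi(x_*)}(1+\theta),\qquad|\theta|\le1/2 .
\]
\end{lemma}

\begin{proof}
The map $x\mapsto x+\nabla\phi(x)$ is a contraction of the ball into the ball of radius $2\delta_0R$. This gives $x_*$, with $\|x_*\|\le2\delta_0R$. Replace the real ball by the cone
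\[
x(y)=y+(1-\|y\|/R)x_*,\qquad y\in\R^p,\ \|y\|\le R .
\]
It lies in the complex ball and has the same boundary, so the integral is unchanged by Stokes' theorem. The Jacobian is $1+O(\delta_0)$, and $x(y)-x_*=y+O(\delta_0\|y\|)$. Taylor's formula at $x_*$ gives
\[
\phi(x(y))=\phi(x_*)-\|y\|^2/2+O(\delta_0\|y\|^2).
\]
Hence $\theta=O(\delta_0)+o(1)$ as $R\to\infty$, uniformly in $\phi$.
\end{proof}

The next lemma is a version of Sapogov's argument.

\begin{lemma}\label{l:sap}
Let $\xi_m$ and $\eta_m$ be independent real random variables with bounded fourth moments. Suppose that the distribution function of $\xi_m+\eta_m$ is uniformly within $O(m^{-1/3})$ of that of $N(0,s_m^2)$, where $0<s_m\le s$. There are $C_1,C_2>0$, depending only on $s$, such that, for large $m$ and uniformly in real $|t|\le C_1\sqrt{\log m}$,
\[
|\M e^{\im t\xi_m}|\le\exp\Bigl\{-\frac{t^2}2\bigl(\D\xi_m+o(1)\bigr)+\frac{C_2|t|^3}{\sqrt{\log m}}\Bigr\}+O(m^{-1/3}).
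\]
\end{lemma}

\begin{proof}
Put $l=\sqrt{\log m}$. By tightness and independence, for large $m$,
\[
\pr\{|\xi_m|>2sl\}\le2\pr\{|\xi_m+\eta_m|>sl\}=O(m^{-1/3}),
\]
and likewise for $\eta_m$. Replace the values outside $[-2sl,2sl]$ by zero, obtaining $\xi^*$ and $\eta^*$. Their sum is bounded by $4sl$, and its distribution function is still within $O(m^{-1/3})$ of the normal one. For complex $|z|\le l/(40s)$, integration by parts gives
\[
\bigl|\M e^{z\xi^*}\cdot\M e^{z\eta^*}-e^{s_m^2z^2/2}\bigr|=O(m^{-1/3+1/10}),
\qquad |e^{s_m^2z^2/2}|\ge m^{-1/3200}.
\]
So $\log\M e^{z\xi^*}$ is holomorphic in this disc, and its real part is at most $l^2/20$. Apply \eqref{BC} and Taylor's formula at $z=\im t$. Finally, $\D\xi^*=\D\xi_m+o(1)$, and the characteristic functions of $\xi^*$ and $\xi_m$ differ by $O(m^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:res}]
(a) By (i), the conditional mean, given $a^0$, of a polynomial in $c$ of degree at most $q$ can be computed as if the errors were normal. In that case $e$ and $r$ are independent. Therefore
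\begin{equation}\label{unb}
\M[f(u)^\top r\mid a^0]=0,\qquad
\M[\nabla_b(f(u)^\top r)\mid a^0]=\M[f(u)\mid a^0].
\end{equation}
Thus $T_m(f)$ is a function of the empirical moments up to order $q$ that vanishes at the moments of every null law and is smooth near them.

In the identity $\M f(u)^\top r=0$, the slope enters both the data and the definition of $(u,r)$. By \eqref{unb}, the derivative with respect to the latter occurrence, in a direction $\Delta$, is $-\M f(u)^\top\Delta^\top a^0$. Applied to the TLS equation, this gives the influence function $V_A^{-1}ur^\top$ for $\hat X$. The influence function of $T_m(f)$ is then $f^\circ(u)^\top r$. By the delta method,
\begin{equation}\label{exp}
\sqrt m\,T_m(f)=\frac1{\sqrt m}\sum_{i=1}^mf^\circ(u_i)^\top r_i+o_p(1),
\end{equation}
where $f^\circ,u_i,r_i$ refer to the $m$th triple. The summands are independent and centered, and their averaged moments of order $8/3$ are bounded. Lyapunov's theorem gives the normal limit.

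The delta-method variance estimator $\hat s_f^2$ and the matrix $\hat\Sigma_T$ are continuous functions of empirical moments of order at most six, so they are consistent. Put $\beta=V_A^{-1}\mu_a$. Conditioning on $\tilde c$ gives $\Sigma_T\ge(\beta^\top S_a\beta)\Lambda$, and $\Sigma_T=\Lambda$ if $\beta=0$. Hence $\Sigma_T>0$, and taking constant $f$ yields the chi-squared limit.

(b) By \eqref{reg} and dominated convergence, the joint laws of $(a^0,c)$ have score $-g(a^0)^\top\nabla_b\log\varphi(\tilde c)$ with respect to $\eps$. By Lemma~\ref{l:lan}(a), the family $P_\eps$ has a score $\ell_g$, the conditional mean of this variable given $c$. Integration by parts gives
\begin{equation}\label{parts}
\M\psi(c)\ell_g(c)=\M g(a^0)^\top\nabla_b\psi(c)
\end{equation}
for polynomials $\psi$ of degree at most three. Now use \eqref{unb}, \eqref{exp}, contiguity, and Le Cam's third lemma.
\end{proof}

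\begin{proof}[Proof of Lemma \ref{l:rep}]
Under $P_0$, the vector $u$ has law $\mu*N(0,\Omega)$ and is independent of $r\sim N(0,\Lambda)$. Assume (v), and take independent $a'\sim N(\mu_a,S_a)$, $e'\sim\rho$, and $r$. Being a convolution factor, $\rho$ has a finite eighth moment. Comparing cumulants, we see that its moments up to order $q$ equal those of $N(0,\Omega)$. So the vector $\xi$ with coordinates $(e',r)$ satisfies (i) and (iii), and $Ja'+\xi\sim P_0$. If $\rho$ is absolutely continuous, so is the law of $\xi$.

Conversely, a representation with a normal latent vector $a'$ has the same $X^0,\mu_a,S_a$. It gives $u=a'+e'$ with independent summands. If $q=3$, the third cumulants of $u$ vanish, and hence so do those of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:env} and \ref{th:env2}]
Let $f$ be a maximizer in \eqref{tau}. Then $f^\circ=f$ and $s_f=1$ at the true triple. By Lemma~\ref{l:res}, the test that rejects when $\sqrt m\,T_m(f)>\gamma_\alpha\max(\hat s_f,1/2)$ is valid and has limiting power $\Phi(\tau_q(g)-\gamma_\alpha)$. It remains to bound the power of an arbitrary valid test.

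\emph{Step 1: null paths.} In both theorems $P_0$ is the law of $c=Ja'+\xi$, where $a'\sim N(\mu_a,S_a)$ is independent of $\xi$, and the law of $\xi$ is absolutely continuous and satisfies (i) and (iii). For Theorem~\ref{th:env} this is Lemma~\ref{l:rep}, and for Theorem~\ref{th:env2} we take the true triple.

Let $\mathcal C$ be the span of the affine functions, the quadratic forms with zero trace, and, if $q=3$, the cubic monomials on $\R^{n+d}$. Take a skew-symmetric matrix $K$ and bounded functions $h_1,h_2$ such that $\M h_1(a')=0$ and $\M h_2(\xi)p(\xi)=0$ for all $p\in\mathcal C$. Multiply the laws of $a'$ and $\xi$ by $1+th_1$ and $1+th_2$, and let $P'_t$ be the resulting law of $e^{tK}(Ja'+\xi)$. The reweighting and the rotation preserve (i). For small $t$, the rotation maps the range of $J$ onto the range of some $J_{X_t}$, with $X_t\to X^0$. Hence the laws $P'_{1/\sqrt m}$ form a null sequence for large $m$.

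Before the rotation, the density with respect to $P_0$ is $\M[(1+th_1(a'))(1+th_2(\xi))\mid c]$. The Lebesgue density $p_0$ of $P_0$ satisfies $\nabla\log p_0(c)=\M[\nabla\log\varphi(\tilde c)\mid c]$, so $(1+\|c\|)\nabla\sqrt{p_0}\in L^2$ by \eqref{reg}. Rotations act on $L^2$ as a strongly continuous group of isometries. It follows that $P_t'$ has score
\begin{equation}\label{score}
\M[h_1(a')+h_2(\xi)\mid c]-(Kc)^\top\nabla\log p_0(c).
\end{equation}
These scores form a linear space $\mathcal T$. Let $\psi$ be the component of $\ell_g$ orthogonal to $\mathcal T$ in $L^2(P_0)$. It is centered. By Lemma~\ref{l:lan}(b), it suffices to prove that $\M\psi^2\le\tau_q^2(g)$.

\emph{Step 2: $\psi$ is a polynomial of degree at most $q$.} Since $\mathcal C$ is finite-dimensional, the bounded functions $h_2$ are dense in its orthogonal complement. Hence $\M[\psi\mid\xi]=\Psi(\xi)$ for some $\Psi\in\mathcal C$. The map $p\mapsto\M p(Ja'+\cdot)$ preserves leading terms, so it is a bijection of the polynomials of degree at most $q$. Let $\psi_0$ be the preimage of $\Psi$, and put $\chi=\psi-\psi_0$. Then $\M[\chi\mid\xi]=0$.

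Write $\chi$ in the coordinates $(u,r)$. Since $\xi$ has a density, Fubini's theorem shows that, for almost every $r$ with respect to its law, the integral
\[
\int\chi(x,r)\exp\bigl\{-\tfrac12x^\top S_a^{-1}x+x^\top y\bigr\}dx
\]
converges absolutely and vanishes for all $y$ in a set of positive Lebesgue measure. The domain of absolute convergence is convex, its boundary has measure zero, and the integral is real-analytic in its interior. So the integral vanishes on that interior. By uniqueness of the Laplace transform, $\chi(\cdot,r)=0$ almost everywhere. Thus $\psi=\psi_0$ almost surely.

\emph{Step 3: the form of $\psi$.} Expand $\psi$ in the Hermite polynomials of $r$ associated with $N(0,\Lambda)$:
\[
\psi=f_0(u)+f(u)^\top r+\psi_2(u,r).
\]
Here $\psi_2$ collects the Hermite degrees two and higher, and $\deg f\le q-1$. As before, conditional means given the latent variable can be computed with normal errors. Orthogonality to all $h_1$ gives $\M f_0(x+e)=0$ for all $x$, so $f_0=0$. Consequently,
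\begin{equation}\label{grad}
\M[\nabla_u\psi\mid a^0]=0,\qquad\M[\nabla_r\psi\mid a^0]=\M[f(u)\mid a^0].
\end{equation}

Orthogonality to the last term of \eqref{score} and integration by parts give $\frac{d}{dt}\M\psi(e^{tK}c)=0$ at $t=0$. The moments in (i) are invariant under rotations, so $\M\psi(e^{tK}c)=\M\psi(e^{tK}Ja^0+\tilde c)$. The subspace $\{u=0\}$ is the orthogonal complement of the range of $J$. Hence, for any $\Delta\in\R^{n\times d}$, we can choose $K$ so that $KJx$ has coordinates $u=0$, $r=\Delta^\top x$. By \eqref{grad}, $\M f(u)^\top\Delta^\top a^0=0$, that is, $f\in\mathcal F_q$.

From \eqref{parts} and \eqref{grad} we now obtain
\begin{equation}\label{dist}
\M\psi^2=\M\psi\ell_g=\M f(u)^\top g(a^0)\le\tau_q(g)\bigl(\M(f(u)^\top r)^2\bigr)^{1/2}.
\end{equation}
Under (iv), $\psi_2$ is orthogonal to $f(u)^\top r$. Under the conditions of Theorem~\ref{th:env2}, $\psi_2=\omega(r^2-\Lambda)$ with a constant $\omega$. Since $\Psi\in\mathcal C$, we have $-\omega\Lambda=\Psi(0)=\M\Psi(\xi)=0$, so $\psi_2=0$. In both cases $\M(f(u)^\top r)^2\le\M\psi^2$, and \eqref{dist} yields $\M\psi^2\le\tau_q^2(g)$.
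\end{proof}

\begin{proof}[Proof of Corollary \ref{c:opt}]
Parts (a) and (c) follow from \eqref{env} and Lemma~\ref{l:res}. In (b), the limiting probability of acceptance is at least $\Phi(\gamma_\alpha-t\tau_q(g))$ and at most $\Phi((\chi^2_{l\alpha})^{1/2}-t\tau')$. Compare the arguments and let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
\emph{Step 1: the set $W$.} Let $\mathcal M$ be the set of latent laws $\mu'$ of all admissible triples $(X^0,\mu',\nu')$ representing $P_0$. By Jensen's inequality and (vi), the laws $\mu'$ and $\nu'$ are uniformly sub-Gaussian. Hence $\mathcal M$ is weakly compact, and $L_{\mu'}$ depends continuously on $\mu'\in\mathcal M$ in the topology of locally uniform convergence. Considering the law of $a$, we get
\[
L_{\mu'}(w)L_{\nu'}(w,0)=L_\mu(w)e^{\sigma^2w^\top w/2}.
\]
So every zero of $L_{\mu'}$ is a zero of $L_\mu$.

By Lemma~\ref{l:rep}, each $\mu'\in\mathcal M$ has a nonnormal one-dimensional projection. Its Laplace transform is entire of order at most two, so it has a zero by Hadamard's theorem. Thus $L_{\mu'}(w)=0$ for some $w\ne0$. The zeros of $L_\mu$ on the complex line $\C w$ are isolated. By Hurwitz's theorem on this line, $L_{\mu''}(w)=0$ for all $\mu''\in\mathcal M$ close to $\mu'$. Compactness gives a finite set $W$ of zeros of $L_\mu$ that contains a zero of every $L_{\mu'}$, $\mu'\in\mathcal M$.

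Since $\mu$ is absolutely continuous, the function $e^{w^\top x}$ with $w\ne0$ does not coincide $\mu$-almost everywhere with a polynomial. So $g\mapsto L_g(w)$ is a nonzero continuous linear map on $\mathcal G$. This proves the claim on openness and density.

\emph{Step 2: the test.} Fix $g$ as in the theorem and $K,t>0$. Put
\[
\eps=t/\sqrt m,\qquad R=(\log m)^{2/3},\qquad R_0=4\Bigl(1+\|X^0\|+\max_{w\in W}\|w\|\Bigr).
\]
Reject the null hypothesis if
\begin{equation}\label{test1}
\max_i\|c_i\|\le R\quad\text{and}\quad
\sup_{\|z\|\le R_0}\bigl|\overline{e^{z^\top c}}-L_{P_\eps}(z)\bigr|\le K/\sqrt m .
\end{equation}
The laws $P_\eps$, $\eps\le1$, are uniformly sub-Gaussian, so under $P_\eps$ the first event has probability tending to one. By the mean value inequality for holomorphic functions, the squared supremum is at most a constant times the integral of the squared modulus over $\|z\|\le R_0+1$. Its mean is therefore at most $\const/m$. The lower limit of the power is thus at least $1-\const/K^2$, with a constant independent of $t$. It remains to show that, for fixed $K$, the test is valid for all large $t$.

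\emph{Step 3: consequences of rejection.} Suppose that, for some null sequence, the rejection probability exceeds $\alpha$ along a subsequence, to which we pass. Below, $K_1,K_2,K_3$ depend neither on $t$ nor on the null sequence, and the inequalities hold for large $m$. Let $Q$ be the law represented by $(X_m,\mu_m,\nu_m)$, and let $Q^R$ be its restriction to $\|c\|\le R$.

The first event in \eqref{test1} has probability at most $\exp(-mQ\{\|c\|>R\})$. Hence $Q\{\|c\|>R\}=O(1/m)$. For fixed $z$, the average of the variables $e^{z^\top c_i}\mathbf 1\{\|c_i\|\le R\}$ has mean $L_{Q^R}(z)$ and variance at most $L_{Q^R}(2\re z)/m$. By Chebyshev's inequality, it lies within $\alpha^{-1/2}$ standard deviations of its mean with probability at least $1-\alpha$. This event meets the rejection event, so
\[
|L_{Q^R}(z)-L_{P_\eps}(z)|\le m^{-1/2}\Bigl(K+\sqrt{L_{Q^R}(2\re z)/\alpha}\Bigr),\qquad\|z\|\le R_0 .
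\]
The right-hand side tends to zero uniformly, because $L_{Q^R}(2\re z)\le e^{2R_0R}=m^{o(1)}$. Thus $L_{Q^R}\to L_{P_0}$ uniformly on this ball. Substituting this back, we get
\begin{equation}\label{close}
|L_{Q^R}(z)-L_{P_\eps}(z)|\le K_1/\sqrt m,\qquad\|z\|\le R_0/2 .
\end{equation}
In particular, $Q\to P_0$ weakly, so the limit $\mu'$ of $\mu_m$ belongs to $\mathcal M$.

Next compare second moments. Those of $Q$ and $Q^R$ differ by $O(m^{-3/4})$, by H\"older's inequality. Those of $Q^R$ and $P_\eps$ differ by at most $\const\cdot K_1/\sqrt m$, by \eqref{close} and Cauchy's estimates. Those of $P_\eps$ and $P_0$ differ by $O(\eps^2)$, since $g\in\mathcal G$. The TLS slope is smooth, and therefore
\begin{equation}\label{slope}
\|X_m-X^0\|\le K_2/\sqrt m .
\end{equation}

\emph{Step 4: a zero of the latent transform.} Choose a constant $l$ such that each of the events $\|J_{X_m}a^0\|\le l$ and $\|\tilde c\|\le l$ has probability at least $1/2$ under the $m$th triple. Let $\mu^*$ and $\nu^*$ be the restrictions of $\mu_m$ and $\nu_m$ to the same events with $l$ replaced by $R+l$. By independence, each restriction removes mass at most $2Q\{\|c\|>R\}=O(1/m)$. So the convolution of $\nu^*$ with the image of $\mu^*$ under $J_{X_m}$ is within $O(1/m)$ of $Q^R$ in total variation. Both measures are supported in the ball of radius $2R+2l$. By \eqref{close},
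\begin{equation}\label{fact}
\bigl|L_{\mu^*}(J_{X_m}^\top z)L_{\nu^*}(z)-L_{P_\eps}(z)\bigr|\le2K_1/\sqrt m,\qquad\|z\|\le R_0/2 .
\end{equation}
For real $z=(x,0)$ in this ball, $L_{\nu^*}(z)\ge e^{-lR_0}/2$. Hence $L_{\mu^*}$ is bounded on the real ball of radius $R_0/2$, uniformly in $m$, and so also on the complex ball. It converges to $L_{\mu'}$ at purely imaginary points. By Montel's theorem, it converges locally uniformly in the open ball.

Take $w\in W$ with $L_{\mu'}(w)=0$. Hurwitz's theorem on the line $\C w$ gives $w_m\to w$ with $L_{\mu^*}(w_m)=0$. For real $\|y\|\le1$, substitute $z=(w_m-X_my,\,y)$ in \eqref{fact}. The product vanishes there, while
\[
L_{P_\eps}(z)=e^{\sigma^2z^\top z/2}\bigl[L_\mu(w')+\eps y^\top L_g(w')+O(\eps^2)\bigr],
\qquad w'=w_m+(X^0-X_m)y .
\]
So the expression in brackets has modulus at most $\const\cdot K_1/\sqrt m$. Subtract its value at $y=0$, use \eqref{slope}, multiply by $\sqrt m$, and let $m\to\infty$. We obtain $t\,|y^\top L_g(w)|\le K_3$ for all real $\|y\|\le1$. Since $W$ is finite and $L_g\ne0$ on $W$, this is impossible for large $t$.
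\end{proof}

\begin{proof}[Proof of Corollary \ref{c:thr}]
If $S_a\le\Omega$, the convolution identity in (v) holds with $\rho$ equal to the convolution of the centered law $\mu$ and $N(0,\Omega-S_a)$. This law is absolutely continuous. Conversely, if the identity holds, then $\rho$ is centered, and $L_\rho(w)\ge1$ for real $w$. Hence
\[
\tfrac12w^\top(S_a-\Omega)w\le\log L_\mu(w)-w^\top\mu_a=O(\|w\|),
\]
and $S_a\le\Omega$. Now apply Theorems~\ref{th:env} and \ref{th:conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fix}]
In this proof $c\sim P_\eps$, and $c^0=c-\tilde c$. Let $X'$ be the TLS slope of $P_\eps$. If $\M(b-X'^\top a)\ne0$, then $T_m^0$ has a nonzero limit. For small $\eps$, $\hat\Sigma_T$ has a finite positive limit, so the test is consistent.

Otherwise $\M c=J_{X'}\mu_a$. This holds, in particular, if $\M c=0$. Let $\sigma'^2$ be the least eigenvalue of $\M cc^\top$. Since $d=1$, the range of $\M cc^\top-\sigma'^2\I_{n+1}$ is that of $J_{X'}$. Consequently,
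\begin{equation}\label{fit}
\cov(c)=\Gamma+\sigma'^2\I_{n+1},\qquad\Gamma=J_{X'}S'J_{X'}^\top,
\end{equation}
where $(X',S',\sigma')\to(X^0,S_a,\sigma)$ as $\eps\to0$. So far we have not used $S_a<\Omega$.

That inequality gives $\Gamma\le\sigma^2\I_{n+1}$ for small $\eps$. Take $a'\sim N(\mu_a,S')$ and $\zeta\sim N(0,\sigma^2\I_{n+1}-\Gamma)$, independent of each other and of $c^0$. Then $J_{X'}(a'-\mu_a)+\zeta$ is distributed as $\tilde c$. So $P_\eps$ is the law of $J_{X'}a'+\xi$, where $\xi=c^0-\M c^0+\zeta$. The vector $\xi$ is centered and independent of $a'$, and $\cov(\xi)=\sigma'^2\I_{n+1}$ by \eqref{fit}. By (vii), it has a finite eighth moment and is symmetric if $q=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:log}]
Put $\lambda=\eps^{-1/(k-1)}$, so that $\lambda\to\infty$.

(a) Call a quantity \emph{negligible} if it is $O(e^{-\kappa\lambda^2})$ for some $\kappa>0$. We construct an admissible triple that represents a law at negligible total variation distance from $P_\eps$. Since $P_\eps$ is centered, \eqref{fit} holds. We take the slope $X'$ and the latent law $N(0,S')$, and find the error law by approximate deconvolution.

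\emph{Step 1: a zero-free ball.} Write $c=F(x)+\tilde c$, where $x\sim N(0,\I_n)$ and
\[
F(x)=JS_a^{1/2}x+\bigl(0,\ \eps g(S_a^{1/2}x)\bigr).
\]
On the complex ball $\|x\|\le\lambda$ we have $\|\nabla F\|\le\const$ and $\|\nabla^2F\|\le\const/\lambda$. Let $P^*$ be the law of $c$ conditioned on $\|x\|\le\lambda$. The laws $P^*$ are uniformly sub-Gaussian, and $\int(1+\|c\|^3)\,d|P^*-P_\eps|$ is negligible.

Apply Lemma~\ref{l:saddle} to $\phi(x)=-x^\top x/2+z^\top F(x)$ with $R=\lambda$. It shows that $L_{P^*}(z)\ne0$ for complex $\|z\|\le\delta\lambda$, where $\delta>0$ is a small constant. So
\[
H(z)=\log L_{P^*}(z)-z^\top\Gamma z/2
\]
is holomorphic in this ball and real for real $z$, with $H(0)=0$ and $\re H\le\const\cdot\lambda^2$. By \eqref{BC}, $\|\nabla^3H\|\le\const/\lambda$ on the ball of half the radius. Moreover, $\nabla H(0)$ and $\nabla^2H(0)-\sigma'^2\I_{n+1}$ are negligible. Let $\delta_0$ be given by Lemma~\ref{l:saddle} for $p=n+1$. We can choose a constant $\delta_1>0$ such that, for large $\lambda$,
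\[
\|\sigma^{-2}\nabla^2H(z)-\I_{n+1}\|\le\delta_0\quad\text{for }\|z\|\le\delta_1\lambda/\sigma .
\]

\emph{Step 2: positivity.} For $y\in\R^{n+1}$, put
\[
\phi_y(s)=H(\im s/\sigma)-\im s^\top y/\sigma,\qquad
h(y)=(2\pi\sigma)^{-n-1}\int_{s\in\R^{n+1},\ \|s\|\le\delta_1\lambda}e^{\phi_y(s)}ds .
\]
The function $h$ is real, and the integrand has modulus at most $e^{-\|s\|^2/4}$. Hence $|h|\le\const$, and by dominated convergence $h$ tends uniformly to the density of $N(0,\sigma^2\I_{n+1})$.

Let $\|y\|\le\delta_2\lambda$, where $\delta_2=\sigma\delta_0\delta_1/2$. Then Lemma~\ref{l:saddle} applies to $\phi_y$ with $R=\delta_1\lambda$. Changing the sign of the real part of $s$ conjugates $\phi_y(s)$. So the unique critical point $s_*$ is purely imaginary, and $\phi_y(s_*)$ is real. It equals the minimum of the convex function $H(z)-z^\top y$ over real $\|z\|\le\delta_1\lambda/\sigma$. Taking $z=y/\sigma^2$, we get $\phi_y(s_*)\le1-\|y\|^2/(4\sigma^2)$. Therefore
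\begin{equation}\label{pos}
0<h(y)\le\const\cdot e^{-\|y\|^2/(4\sigma^2)},\qquad\|y\|\le\delta_2\lambda .
\end{equation}

\emph{Step 3: the error law.} The function $h*N(0,\Gamma)$ is the Fourier inversion integral for $P^*$, restricted to frequencies $\|t\|\le\delta_1\lambda/\sigma$. Since $|L_{P^*}(\im t)|\le e^{-\sigma^2\|t\|^2/2}$, it differs from the density of $P^*$ by a uniformly negligible amount.

Let $h_0(y)=h(y)\mathbf 1\{\|y\|\le\delta_2\lambda\}$. As $h$ is bounded, $(h-h_0)*N(0,\Gamma)$ is uniformly negligible on the ball of radius $\delta_2\lambda/2$. Outside this ball we use the sub-Gaussian tails of $P^*$ and, by \eqref{pos}, of $h_0*N(0,\Gamma)$. With $p_\eps$ the density of $P_\eps$, we conclude that
\[
\int(1+\|y\|^3)\,\bigl|h_0*N(0,\Gamma)-p_\eps\bigr|\,dy\quad\text{is negligible.}
\]
By \eqref{fit}, and by the symmetry of $P_\eps$ when $q=3$, the moments of $h_0$ of orders $0,\dots,q$ differ negligibly from those of $N(0,\sigma'^2\I_{n+1})$.

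We make these moments exactly equal by adding to $h_0$ a polynomial of degree at most $q$ times the indicator of the unit ball. Its coefficients solve a fixed nonsingular linear system, so they are negligible. Since $h_0$ is bounded away from zero on the unit ball, the result is a probability density. Call its law $\nu_\eps$.

The triples $(X',N(0,S'),\nu_\eps)$ are admissible, uniformly sub-Gaussian, and converge to the true triple. They represent laws within $\const\cdot e^{-\kappa\lambda^2}$ of $P_\eps$ in total variation. If $\kappa\lambda^2\ge2\log m$, the distance between the laws of the two samples of size $m$ tends to zero. This proves (a) with $\kappa_1=(\kappa/2)^{(k-1)/2}$.

\medskip
(b) \emph{Step 1: a large value of the characteristic function.} Let $T$ be a large constant, to be fixed below. With $x_0$ and $v$ from (ix), put
\[
t=T\lambda,\qquad\zeta=\lambda x_0,\qquad w_0=-t\eps\nabla g(\zeta)=-t(v+o(1)),
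\]
and define $G(w)=\M\exp\{\im w^\top a^0+\im t\eps g(a^0)\}$ for real $w$. Let $\omega\ge1$, $\zeta'=\zeta+\omega^{-2}S_a^{-1}\zeta$, and $Z\sim N(0,\I_n)$. Then
\begin{equation}\label{packet}
\M G(w_0+\omega Z)e^{-\im\omega Z^\top\zeta'}
=\M\exp\bigl\{\im w_0^\top a^0+\im t\eps g(a^0)-\omega^2\|a^0-\zeta'\|^2/2\bigr\}.
\end{equation}

The constants $C_3,C_4,C_5$ below do not depend on $T$, $\omega$, or $\lambda$. The measure $e^{-\omega^2\|x-\zeta'\|^2/2}\mu(dx)$ is a multiple of $N(\zeta,(S_a^{-1}+\omega^2\I_n)^{-1})$. Its mass is at least $\det(\I_n+\omega^2S_a)^{-1/2}e^{-C_3\lambda^2}$. At $x=\zeta+y$, the phase on the right of \eqref{packet} differs from its value at $\zeta$ by
\[
t\eps\,\bigl|g(\zeta+y)-g(\zeta)-y^\top\nabla g(\zeta)\bigr|\le\const\cdot T(\|y\|^2+\|y\|^k).
\]
The mean of this bound under the above normal law is at most $C_4T/\omega^2$. Take $\omega^2=2C_4T$. Then the modulus of \eqref{packet} is at least half the mass.

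Choose $C_5$ with $\pr\{\|Z\|>C_5\lambda\}\le e^{-(C_3+1)\lambda^2}$. Since $|G|\le1$, for large $\lambda$ there is a real $w$ such that
\[
\|w-w_0\|\le C_5\omega\lambda,\qquad|G(w)|\ge e^{-(C_3+1)\lambda^2}.
\]
In particular, $w/t=-v+O(T^{-1/2})+o(1)$. For $z=(w-X^0t,\,t)$ we have $|L_{P_\eps}(\im z)|=e^{-\sigma^2\|z\|^2/2}|G(w)|$. Put $\vartheta=w^\top S_aw/2$. Then
\[
\frac{2\vartheta}{t^2}=v^\top S_av+O(T^{-1/2})+o(1),\qquad
-\frac{2}{t^2}\log|L_{P_\eps}(\im z)|\le\sigma^2(1+\|X^0+v\|^2)+O(T^{-1/2})+o(1).
\]
By (ix), we can fix $T$ and $\eta\in(0,1/2)$ so that, for large $\lambda$,
\begin{equation}\label{big}
|L_{P_\eps}(\im z)|\ge e^{-(1-2\eta)\vartheta},
\end{equation}
and $\|w\|/\lambda$ is bounded away from zero and infinity.

\emph{Step 2: the test.} Let $\eps=\eps_m$. Reject the null hypothesis if both of the following hold:
\begin{itemize}
\item the empirical probability of every half-space is within $m^{-1/3}$ of its $P_\eps$-probability;
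\item $|\overline{e^{\im z^\top c}}-L_{P_\eps}(\im z)|\le m^{-1/3}$.
\end{itemize}
By the Vapnik--Chervonenkis and Chebyshev inequalities, the power tends to one.

Suppose that, for some null sequence, the rejection probability exceeds $\alpha$ along a subsequence. Let $Q$ be the $m$th null law. We apply Chebyshev's inequality to each half-space separately, as in Step 3 of the proof of Theorem~\ref{th:conv}. For large $m$, the laws $Q$ and $P_\eps$ differ by at most $2m^{-1/3}$ on every half-space, and likewise
\begin{equation}\label{cf}
|L_Q(\im z)-L_{P_\eps}(\im z)|\le2m^{-1/3}.
\end{equation}
Hence $Q\to P_0$ weakly. So $X_m\to X^0$, and the covariance matrix of $\mu_m$ tends to $S_a$. Put $w'=J_{X_m}^\top z=w+o(\lambda)$.

Under $P_\eps$, the vector $a$ has exactly the law $N(0,S_a+\sigma^2\I_n)$. Therefore Lemma~\ref{l:sap} applies, under the $m$th triple, to the projections of $a^0$ and $\tilde a$ on the direction of $w'$. Its constants do not depend on the null sequence. By assumption, $\lambda\le\kappa_2^{-1/(k-1)}\sqrt{\log m}$. If $\kappa_2$ is large enough, then for large $m$ we have $\vartheta\le\frac14\log m$ and
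\[
|L_Q(\im z)|\le|L_{\mu_m}(\im w')|\le e^{-(1-\eta)\vartheta}+O(m^{-1/3}).
\]
Since $\vartheta\to\infty$, this contradicts \eqref{big} and \eqref{cf}. So the test is valid.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bm} Ben-Moshe, D.: Identification of linear regressions with errors in all variables. Econom. Theory \textbf{37}, 633--663 (2021)

\bibitem{br} Bickel, P.J., Ritov, Y.: Efficient estimation in the errors in variables model. Ann. Stat. \textbf{15}, 513--540 (1987)

\bibitem{cs} Chen, X., Santos, A.: Overidentification in regular models. Econometrica \textbf{86}, 1771--1817 (2018)

\bibitem{chku} Cheng, C.-L., Kukush, A.: A goodness-of-fit test for a polynomial errors-in-variables model. Ukr. Mat. Zh. \textbf{56}, 527--543 (2004)

\bibitem{dan} Daniels, H.E.: Saddlepoint approximations in statistics. Ann. Math. Stat. \textbf{25}, 631--650 (1954)

\bibitem{gll} Gassiat, E., Le Corff, S., Leh\'ericy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Stat. \textbf{50}, 303--323 (2022)

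\bibitem{hallma} Hall, P., Ma, Y.: Testing the suitability of polynomial models in errors-in-variables problems. Ann. Stat. \textbf{35}, 2620--2638 (2007)

\bibitem{kupa} Kukush, A., Polekha, M.: A goodness-of-fit test for a multivariate errors-in-variables model. Theory Stoch. Process. \textbf{12}(3--4), 63--74 (2006)

\bibitem{kt} Kukush, A., Tsaregorodtsev, Ya.: Goodness-of-fit test in a multivariate errors-in-variables model $AX=B$. Mod. Stoch. Theory Appl. \textbf{3}(4), 287--302 (2016)

\bibitem{ly} Le Cam, L., Yang, G.L.: On the preservation of local asymptotic normality under information loss. Ann. Stat. \textbf{16}, 483--520 (1988)

\bibitem{lo} Linnik, Yu.V., Ostrovskii, I.V.: Decomposition of Random Variables and Vectors. Amer. Math. Soc., Providence (1977)

\bibitem{ot} Otsu, T., Taylor, L.: Specification testing for errors-in-variables models. Econom. Theory \textbf{37}, 747--768 (2021)

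\bibitem{rei} Reiers\o l, O.: Identifiability of a linear relation between variables which are subject to error. Econometrica \textbf{18}, 375--389 (1950)

\bibitem{sh} Schennach, S.M., Hu, Y.: Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J. Am. Stat. Assoc. \textbf{108}, 177--186 (2013)

\bibitem{sy} Song, X., Yuan, J.: Specification tests for regression models with measurement errors. arXiv:2511.04127 (2025)

\bibitem{vdv} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)

\bibitem{huva} Van Huffel, S., Vandewalle, J.: The Total Least Squares Problem: Computational Aspects and Analysis. SIAM, Philadelphia (1991)

\end{thebibliography}

\end{document}
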